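# Does Masked Diffusion Need Repair? Local Denoisers near the Sampling Threshold of the Local Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked diffusion model for the solutions of a constraint system must predict each variable from the values already revealed. The Lovász local lemma does not directly control these predictions, because revealing values destroys its hypothesis. We show that they are nevertheless local and efficiently computable. Suppose each constraint fails with probability at most $p$ under a product distribution and meets at most $D$ constraints, including itself. We construct a deterministic denoiser that reads only a neighborhood of the predicted variable. If $64pD^4\le1$, its expected error decays exponentially in the radius, for every mask, every adaptive unmasking order, and every coordinatewise noise process. For fixed local parameters, this gives polynomial-time posterior sampling and inpainting of random solutions. If only $10^4pD^2\ln D\le1$, a simple guard added to any masking policy lets the same denoiser sample to any total variation accuracy without remasking a token. The exponent $2$ is optimal unless $\mathrm{NP}=\mathrm{RP}$.

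## 1 Introduction

Masked diffusion models generate an assignment by revealing variables according to predicted conditional distributions (Sahoo et al., 2024). When the data are the solutions of a constraint system, these predictions can be harder to compute than a sample. On random instances, the masked sampler can fail while other samplers still succeed, and the order of the variables matters (Montanari et al., 2007; Ghio et al., 2024; Bhatt et al., 2026). We ask how much masked diffusion loses on *arbitrary* sparse constraint systems.

Anonymous (2026) brought the local lemma to this question by combining masked diffusion with partial rejection sampling (PRS; Guo et al., 2019). Their guarantees concern a repair loop. They require an overlap or path condition, and their exact sampler assumes access to the conditional distributions. Their experiments also train denoisers directly on satisfying assignments and hypergraph colorings. This leaves open whether an accurate and efficient denoiser for such solution distributions exists at all.

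The benchmark is now known. Solutions can be sampled efficiently when $4epD^2\le1$ (Liu et al., 2026; see also Achlioptas, 2026; Jain et al., 2026), and the exponent $2$ cannot be lowered (Bezáková et al., 2019). These samplers insert *constraints* one at a time, which preserves the local lemma condition. A masked diffusion model instead fixes *variables*. A typical mask can leave a constant fraction of the clauses of a $k$-SAT formula with violation probability $1/2$, so the known guarantees do not apply to the instances its denoiser must solve.

Two challenges arise. First, the usual recursions divide by local satisfaction probabilities, which may be arbitrarily small after conditioning. We replace the recursion by a least-squares problem whose error involves only two such divisions. Second, averaging over the revealed values pays for only one of them. A square root removes the other at the cost of the exponent $4$. A masking policy that reveals endangered constraints early controls it at almost no cost.

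**Contributions.** Our results hold for arbitrary predicates, product distributions, and dependency graphs. Running times are polynomial for fixed degree, arity, and alphabet size.

- Under $64pD^4\le1$, we compute the denoiser locally for masked, uniform, and Gaussian noise at every noise level, and under every adaptive masking policy (Theorem 3.2).
- Under the same condition, we sample a random solution conditional on a typical partial or noisy observation, revealing variables in any order (Corollary 3.3).
- Under $10^4pD^2\ln D\le1$, we show that masked diffusion with a guarded policy samples accurately without repair (Theorem 4.1). It therefore comes within a factor $O(\log D)$, in the permitted violation probability, of the limit for all polynomial-time algorithms.

## 2 Background

### 2.1 Constraints

Let $\mu=\bigotimes_{v=1}^n\mu_v$ be a product distribution on $\Omega=\prod_v\Sigma_v$, where $|\Sigma_v|\le q$ and $q\ge2$. Constraint $j$ has a bad event $A_j$, determined by a nonempty scope $V_j$ of at most $k$ variables, with $\mu(A_j)\le p$.

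For a set $S$ of constraints, $V(S)$ is the union of their scopes and $\Gamma^+(S)$ is the set of constraints meeting $V(S)$. We assume $|\Gamma^+(j)|\le D$ for all $j$, with $D\ge2$. A set of constraints is *independent* if its scopes are pairwise disjoint.

Let $\mathcal F_W$ be the event that all constraints outside $W$ are satisfied, and put $\mathcal F=\mathcal F_\varnothing$. The target distribution is
$$\nu=\mu(\cdot\mid\mathcal F).$$
For uniform $\mu$, it is the uniform distribution on solutions.

### 2.2 Masked diffusion and other observations

A *masking policy* chooses the next variable to reveal, using the visible values and its own randomness. Left-to-right, random, and confidence-based orders are examples. The sampler draws the chosen variable from the denoiser's prediction and never changes it again.

We treat masks and other noise processes together. An *observation* $Y$ is the output of a channel applied to an assignment $X$. It is *factorized* if, for $X\sim\mu$, the conditional distribution $\mu^y$ of $X$ given $Y=y$ is a product distribution.

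Independent noise on each coordinate gives a factorized observation. The property is preserved if a masking policy then reveals further coordinates. Indeed, given the policy's randomness, the resulting transcript only fixes the values of the revealed coordinates.

When the same channel is applied to $X\sim\nu$, the posterior is
$$\nu^y=\mu^y(\cdot\mid\mathcal F).$$
The ideal denoiser returns its marginals $\nu^y_v$. We write $p_j(y)=\mu^y(A_j)$, and use $\mathbb E_\mu$ and $\mathbb E_\nu$ for the two experiments.

Some average over $y$ is necessary. Take a 3-CNF formula with bounded variable occurrences, and add $k-3$ private variables to every clause. Then $D$ is constant and $p=2^{-k}$ is as small as we like. Revealing falsifying values for the private variables restores the original formula, so completing a worst-case visible assignment is NP-hard.

## 3 A local denoiser for every mask

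### 3.1 A least-squares program and its error certificate

The denoiser receives a variable $v$, a depth $R\ge1$, and a product distribution $\pi$, which will be $\mu^y$. For a set $T$ of constraints, let
$$S_T=\{v\}\cup V(T),\qquad N_1(T)=\{j:V_j\cap S_T\ne\varnothing\},\qquad N_2(T)=\Gamma^+(N_1(T)).$$
At most $D$ constraints contain $v$, so $|N_2(T)|\le D^2(|T|+1)$.

**The exploration tree.** We adapt the 2-tree exploration of Liu et al. (2026). Its nodes are pairs $(T,W)$, where $W$ lists deleted constraints. The root is $(\varnothing,\varnothing)$.

- If $|T|=R$, the node is a *cut leaf*.
- Otherwise, if $N_2(T)\subseteq N_1(T)\cup W$, it is a *closed leaf*.
- Otherwise, let $l$ be the first constraint in $N_2(T)\setminus(N_1(T)\cup W)$. The children are $(T,W\cup\{l\})$ and $(T\cup\{l\},W\cup\{l\})$.

At every node, $T$ is independent and $T\subseteq W\subseteq N_2(T)$. Distinct leaves have distinct sets $T$. Let $\mathcal T$ be the family of these sets at cut leaves.

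**The program.** Each node has an unknown nonnegative measure $\sigma_{T,W}$ on assignments to $S_T$. We impose four linear conditions.

1. The root measure has total mass one.
2. At an inner node with chosen constraint $l$, put $\sigma^+=\sigma_{T\cup\{l\},W\cup\{l\}}$. The marginal of $\sigma^+$ on $S_T$ is $\sigma_{T,W\cup\{l\}}$. The marginal of $(1-\mathbf 1_{A_l})\sigma^+$ on $S_T$ is $\sigma_{T,W}$.
3. At a closed leaf, $\sigma_{T,W}$ is a nonnegative multiple of $\lambda_{T,W}$. Here $\lambda_{T,W}(x)$ is the $\pi$-probability that $X_{S_T}=x$ and all constraints in $N_1(T)\setminus W$ are satisfied.
4. At a cut leaf, $\sigma_{T,W}\le z_T\,\pi_{S_T}$ pointwise, for an unknown $z_T\ge0$.

Subject to these conditions, we minimize
$$\sum_{T\in\mathcal T}a_Tz_T^2,\qquad a_T=\prod_{j\in T}2\pi(A_j).$$
The prediction $\mathsf{Den}_R(v,\pi)$ is the root measure of a minimizer. If the program is infeasible, the prediction is $\pi_v$.

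The *window* of $v$ consists of $v$ and the variables of all constraints within distance $2R-1$, in the dependency graph, of a constraint containing $v$. The program reads $\pi$ only on this window, which has at most $kD^{2R}$ variables. For rational marginals, it can be solved in time $q^{O(kDR)}$ times a polynomial in their bit length (Appendix B.1).

The following error bound needs no local lemma condition. Write $\zeta_W(\pi)=\pi(\mathcal F_W)/\pi(\mathcal F)$ for the gain from deleting $W$.

**Proposition 3.1 (Error certificate).** *For every product distribution $\pi$ with $\pi(\mathcal F)>0$,*
$$\mathrm{d_{TV}}\big(\mathsf{Den}_R(v,\pi),\,\pi(X_v\in\cdot\mid\mathcal F)\big)\le B_R(v,\pi):=\sum_{T\in\mathcal T}a_T\,\zeta_{N_2(T)}(\pi)^2.\tag{1}$$

The proof pairs the computed measures with the true ones and applies inclusion–exclusion to the pair. Every closed leaf cancels by symmetry, however small its local satisfaction probability is. Only cut leaves remain. Appendix B.2 gives the details.

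### 3.2 Sampling in any order

Under $\nu$, an observation $y$ is weighted by $\mu^y(\mathcal F)$. This cancels one denominator in (1). Since the error is also at most one, it is at most $\sqrt{B_R}$, where only one denominator remains.

**Theorem 3.2 (Local denoising).** *Suppose $64pD^4\le1$. For every factorized observation $Y$, every variable $v$, and every $R\ge1$,*
$$\mathbb E_\nu\,\mathrm{d_{TV}}\big(\mathsf{Den}_R(v,\mu^Y),\,\nu^Y_v\big)\le\big(4D^2\sqrt p\big)^R\le2^{-R}.$$

For fixed $k,D,q$, expected error $\delta$ therefore needs radius $O(\log(1/\delta))$ and time $\mathrm{poly}(1/\delta)$, independently of $n$. The bound also holds along the sampler's own trajectory.

**Corollary 3.3 (Posterior sampling and parallel decoding).** *Suppose $64pD^4\le1$, and let $Y$ be a factorized observation of $X\sim\nu$, possibly empty. Let $0<\varepsilon<1$.*

1. *Starting from $Y$, reveal all variables under any masking policy, using $\mathsf{Den}_R$ with $R=\lceil\log_2(n^2/\varepsilon)\rceil$. The output distribution $\widehat\nu^Y$ satisfies $\mathbb E_\nu\,\mathrm{d_{TV}}(\widehat\nu^Y,\nu^Y)\le\varepsilon$.*
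2. *If $64pD^{4+\eta}\le1$ for some $\eta>0$, the same accuracy is attained by a fixed schedule of at most $kD^2(n/\varepsilon)^{4/\eta}$ rounds, each of which draws its variables independently in parallel.*

Both results are proved in Appendix B.3.

## 4 Sampling near the threshold

The square root costs a factor of two in the exponent. We avoid it by keeping the ratios $\zeta_W$ under control throughout generation. Like the PRS rule, our policy acts on neighborhoods of constraints in danger. It reveals those neighborhoods before a violation occurs, so nothing has to be resampled.

Let $y$ be the current visible assignment. A constraint is *live* if it has a masked variable, and *dead* otherwise. The *load* of a live constraint $j$ is the sum of $p_l(y)$ over live $l\in\Gamma^+(j)$.

To *clear* $j$, reveal all masked variables of $V(\Gamma^+(j))$, one at a time. Then mark every live constraint containing one of these newly revealed variables.

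**Algorithm 1: Guarded masked diffusion**

```
Require: a base masking policy; K = 280 ln D
Start with all variables masked and no constraint marked
while some variable is masked do                  (one episode)
    let the base policy choose a masked variable u
    reveal u and mark every live constraint containing u
    loop
        if some live constraint is marked then
            unmark the first such constraint l
            test l: with probability 1 - exp(-K p_l(y)), clear l
        else if some live constraint has load > 1/20 then
            clear the first such constraint       (an overload)
        else
            end the episode
```

Each test uses a fresh coin. Each revealed value is drawn from $\mathsf{Den}_R(v,\mu^y)$ at the current $y$. The guard changes only the order of the variables.

**Theorem 4.1 (Sampling without repair).** *Suppose*
$$10^4\,p\,D^2\ln D\le1.\tag{2}$$
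*For $0<\varepsilon<1$, put $h=\lceil\log_2(2n^2/\varepsilon)\rceil$ and $R=\lceil h(12+6\log_2D)\rceil$. For every base policy, the output of Algorithm 1 is within total variation distance $\varepsilon$ of $\nu$. The algorithm makes $n$ denoiser calls, each taking time $(2n/\varepsilon)^{O(kD\log D\log q)}$ times a polynomial in the bit length of $\mu$.*

Between episodes, the live constraints satisfy the asymmetric local lemma. During an episode, they satisfy it outside the region touched by that episode. The random tests make overloads so rare that episode lengths have exponential tails. The touched region then changes (1) by only a polynomial factor, and the remaining sum decays at rate $O(pD^2)$. Appendix C contains the proof.

For $k$-SAT, condition (2) holds whenever $D\le2^{k/2}/(100\sqrt k)$. In the other direction, fix $\delta\in(0,2)$ and $C>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time approximate sampler covers all CNF formulas with $pD^{2-\delta}\le C$, and the hard instances have fixed $k$ and $D$ (Bezáková et al., 2019; Anonymous, 2026, Proposition C.10). Hence no efficiently computable policy and denoiser can improve the exponent in (2).

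**Limitations.** We do not determine whether the exponent $4$ is needed for unguarded policies, or whether the logarithm in (2) can be removed. We construct a denoiser but do not show that training finds it. For unconditional sampling by an unrestricted algorithm, the method of Liu et al. (2026) is faster and has no logarithmic loss.

## 5 Conclusion

The local lemma condition does not survive conditioning. Under the stronger condition $64pD^4\le1$, locality and tractability do survive for observations drawn from the solution distribution. With a guarded order, masked diffusion reaches the optimal degree exponent without repair. The main remaining question is whether every order reaches it.

## AI use statement

An AI system developed and wrote this paper. The proofs have not been formally verified.

## A Local lemma estimates

We use the standard conditional form of the local lemma (Erdős & Lovász, 1975; Haeupler et al., 2011). Let $\pi$ be a product distribution and $\mathcal C$ a family of constraints. Suppose numbers $x_j\in[0,1)$ satisfy
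$$\pi(A_j)\le x_j\prod_{l\in\Gamma^+(j)\cap\mathcal C,\ l\ne j}(1-x_l)\qquad(j\in\mathcal C).$$
Then every subfamily $S\subseteq\mathcal C$ is satisfied with positive probability, and $\pi(A_j\mid S\text{ is satisfied})\le x_j$ for $j\in\mathcal C\setminus S$.

**Lemma A.1 (Deleting constraints).** *Suppose $\sum_{l\in\Gamma^+(j)\cap\mathcal C}\pi(A_l)\le1/20$ for every $j\in\mathcal C$. Then for $W\subseteq\mathcal C$,*
$$\frac{\pi(\mathcal C\setminus W\text{ is satisfied})}{\pi(\mathcal C\text{ is satisfied})}\le\exp\Big(2\sum_{l\in W}\pi(A_l)\Big).$$

*Proof.* Take $x_j=\frac32\pi(A_j)$. The product in the hypothesis of the local lemma is at least $1-3/40>2/3$, so the lemma applies. Restore the constraints of $W$ one at a time. Restoring $l$ multiplies the satisfaction probability by at least $1-x_l$. Since $x_l\le3/40$, this is at least $e^{-4x_l/3}=e^{-2\pi(A_l)}$. □

The hypotheses of Theorems 3.2 and 4.1 both imply $pD\le1/40$, which we assume in all probabilistic estimates below. Lemma A.1 gives
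$$\mu(\mathcal F_W)\le e^{2p|W|}\mu(\mathcal F).\tag{3}$$

**Lemma A.2 (Averaging over observations).** *Let $Y$ be factorized, $S$ independent, $W\supseteq\Gamma^+(S)$, and $0<s\le1$. Then*
$$\mathbb E_\nu\Big[\zeta_W(\mu^Y)\prod_{j\in S}p_j(Y)^s\Big]\le p^{s|S|}e^{2p|W|}.$$
*In particular, $\mathbb E_\nu\prod_{j\in S}p_j(Y)\le(2p)^{|S|}$.*

*Proof.* The distribution of $Y$ under $\nu$ has density $\mu^Y(\mathcal F)/\mu(\mathcal F)$ relative to its distribution under $\mu$. The left side is therefore at most
$$\frac{\mu(\mathcal F_W)}{\mu(\mathcal F)}\;\mathbb E_\mu\Big[\frac{\mu^Y(\mathcal F_W)}{\mu(\mathcal F_W)}\prod_{j\in S}p_j(Y)^s\Big].$$
The events $\mathcal F_W$ and $A_j$, $j\in S$, depend on disjoint sets of variables. They are independent under both $\mu^Y$ and $\mu$. For $s=1$, the last expectation thus equals $\prod_{j\in S}\mu(A_j)\le p^{|S|}$.

The fraction inside that expectation is a probability density, so Jensen's inequality gives the bound $p^{s|S|}$ for $s<1$. Now apply (3). For the last claim, take $W=\Gamma^+(S)$ and use $\zeta_W\ge1$ and $e^{2pD}\le2$. □

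## B Analysis of the denoiser

### B.1 Size and locality

Along a path in the exploration tree, all chosen constraints are distinct. They lie in $N_2(T')$, where $T'$ is the first component of the last inner node on the path. Since $|T'|\le R-1$, the path has length at most $D^2R$.

A leaf is determined by the at most $R$ steps at which $T$ grows. The number of leaves is therefore at most
$$\sum_{i\le R}\binom{D^2R}{i}\le(eD^2)^R.\tag{4}$$
The $i$th member of $T$ lies within distance $2i-1$ of a constraint containing $v$. Every constraint used by the program belongs to some $N_2(T)$ with $|T|\le R-1$, so its variables lie in the window.

Each unknown measure has at most $q^{kR+1}$ entries. Each $\lambda_{T,W}$ is computed by enumerating at most $q^{kDR+1}$ assignments. Thus the program has $q^{O(kDR)}$ unknowns and conditions. A feasible convex quadratic program with nonnegative objective attains its minimum, and for rational data a minimizer can be found in polynomial time (Kozlov et al., 1980).

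### B.2 Proof of the error certificate

*Proof of Proposition 3.1.* We first exhibit a feasible point. Put
$$\sigma^*_{T,W}(x)=\frac{\pi(X_{S_T}=x,\ \mathcal F_W)}{\pi(\mathcal F)},\qquad z^*_T=\zeta_{N_2(T)}(\pi).$$
Condition 1 holds, and the root measure is the true marginal. Condition 2 follows from $\mathcal F_W=\mathcal F_{W\cup\{l\}}\setminus A_l$.

At a closed leaf, every constraint outside $W$ lies in $N_1(T)$ or outside $N_2(T)$. The latter constraints use no variable of $S_T\cup V(N_1(T))$. Hence $\sigma^*_{T,W}=\zeta_{N_2(T)}(\pi)\lambda_{T,W}$, which is condition 3.

At a cut leaf, $\mathcal F_W\subseteq\mathcal F_{N_2(T)}$, and the larger event is independent of $X_{S_T}$. This gives condition 4. Consequently, any minimizer $(\sigma,z)$ satisfies
$$\sum_Ta_Tz_T^2\le\sum_Ta_T(z_T^*)^2=B_R(v,\pi).\tag{5}$$

Fix $C\subseteq\Sigma_v$. Let $H_j(x,x')$ indicate that at least one of $x,x'$ violates $j$. At each node, define
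$$Q(T,W)=\sum_{x,x'}\big(\mathbf 1\{x_v\in C\}-\mathbf 1\{x'_v\in C\}\big)\prod_{j\in T}H_j(x,x')\;\sigma^*_{T,W}(x)\,\sigma_{T,W}(x').$$
At the root, $Q$ is the prediction error on $C$.

At an inner node, condition 2 holds for both $\sigma^*$ and $\sigma$. Together with $(1-\mathbf 1_{A_l}(x))(1-\mathbf 1_{A_l}(x'))=1-H_l(x,x')$, it gives
$$Q(T,W)=Q(T,W\cup\{l\})-Q(T\cup\{l\},W\cup\{l\}).$$
The root value is thus a signed sum of the leaf values.

At a closed leaf, both measures are multiples of $\lambda_{T,W}$. Exchanging $x$ and $x'$ changes the sign of the summand, so $Q=0$. At a cut leaf, condition 4 and the independence of $T$ give
$$|Q(T,W)|\le z_T^*z_T\prod_{j\in T}(\pi\otimes\pi)(H_j=1)\le a_Tz_T^*z_T.$$
Cauchy–Schwarz and (5) now show that $|Q(\varnothing,\varnothing)|\le B_R(v,\pi)$. Maximize over $C$. □

### B.3 From predictions to samples

*Proof of Theorem 3.2.* The error is at most
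$$\min\{1,B_R\}\le\sqrt{B_R}\le\sum_{T\in\mathcal T}\sqrt{a_T}\,\zeta_{N_2(T)}(\mu^Y).$$
The family $\mathcal T$ does not depend on $Y$. Each of its members is independent, with $\Gamma^+(T)\subseteq N_2(T)$ and $|N_2(T)|\le2D^2R$. Lemma A.2 with $s=1/2$ and the count (4) bound the expected error by
$$(eD^2)^R(2p)^{R/2}e^{4pD^2R}.$$
Finally, $pD^2\le1/256$ and $\sqrt2\,e^{1+1/64}<4$. □

The *ideal run* of a policy draws $X\sim\nu$ and reveals its coordinates. Let $Y_t$ consist of the initial observation $Y_0$ and the first $t$ revealed values, and let $v_t$ be the next chosen variable. Each $Y_t$ is factorized. Put
$$\mathrm{err}_t(v)=\mathrm{d_{TV}}\big(\mathsf{Den}_R(v,\mu^{Y_t}),\,\nu_v^{Y_t}\big).$$

**Lemma B.1 (Accumulation of errors).** *The output distribution of the sampler satisfies*
$$\mathbb E_\nu\,\mathrm{d_{TV}}(\widehat\nu^{Y_0},\nu^{Y_0})\le\sum_{t<n}\mathbb E_\nu\,\mathrm{err}_t(v_t),$$
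*where the right side refers to the ideal run.*

*Proof.* Give the ideal and implemented runs the same $Y_0$ and the same policy randomness. Given these and its past, the ideal run draws its next value from $\nu_{v_t}^{Y_t}$. While the runs agree, couple their next values maximally. They first disagree at step $t$ with probability at most $\mathbb E_\nu\,\mathrm{err}_t(v_t)$. Sum over $t$. □

*Proof of Corollary 3.3.* For part 1, bound $\mathrm{err}_t(v_t)$ by $\sum_v\mathrm{err}_t(v)$. Theorem 3.2 and Lemma B.1 give total error at most $n^22^{-R}\le\varepsilon$.

For part 2, take $R=\lceil2\ln(n/\varepsilon)/(\eta\ln D)\rceil$. Membership in each other's window is a symmetric relation on variables. Greedy coloring gives at most $kD^{2R}\le kD^2(n/\varepsilon)^{4/\eta}$ classes, none containing two related variables.

Reveal the classes in a fixed order. Within a class, no prediction reads another variable of that class, so parallel and sequential draws have the same distribution. Each $v_t$ is now deterministic, and the total error is at most $n(4D^2\sqrt p)^R\le nD^{-\eta R/2}\le\varepsilon$. □

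## C Analysis of the guarded policy

Assume (2). By Lemma B.1, it suffices to study the ideal run of Algorithm 1. We use two immediate properties of the policy.

First, at the start of each episode, no live constraint is marked and every load is at most $1/20$. Second, clearing $j$ kills every constraint in $\Gamma^+(j)$. Only live constraints are cleared, so the cleared constraints form an independent set.

The *sources* of an episode are its starting variable $u$ and the constraints it clears. Let $M(u)$ be the set of constraints containing $u$, and let $M(j)=\Gamma^+(\Gamma^+(j))$. The variables revealed on behalf of a source $s$ meet only constraints in $M(s)$, and $|M(s)|\le D^2$.

### C.1 Episodes are short

We record an episode as a tree rooted at $u$, whose other vertices are the cleared constraints. Each has a type and an earlier source as its parent.

- If $l$ was cleared by a *test*, its parent is the source $s$ that last marked it. Then $l\in M(s)$.
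- If $j$ was cleared by an *overload*, its load has increased during the episode. Its parent is the first source $s$ of the episode that revealed a variable of a constraint in $\Gamma^+(j)$. Then $j\in\Gamma^+(M(s))$.

Each vertex has at most $D^2$ possible test children and $D^3$ possible overload children. There are at most $4^i$ ordered rooted trees with $i$ edges.

**Lemma C.1 (Episode length).** *For every variable $u$ and $h\ge1$, the probability under $\nu$ that an episode starts at $u$ and clears at least $h$ constraints is at most $2^{-h}$.*

*Proof.* Fix a possible tree for the first $h$ cleared constraints. Let $E_1$ and $E_2$ be its test and overload vertices, whose union is independent. We claim that this tree occurs with probability at most
$$(2Kp)^{|E_1|}D^{-7|E_2|}.\tag{6}$$

Run the policy on $X\sim\mu$. Call a test of $l$ *designated* if $l\in E_1$ and the source that last marked $l$ is its parent in the fixed tree. Each source acts at most once in a run, so each $l\in E_1$ has at most one designated test. Call a test of $l$ *watched* if some constraint in $E_2\cap\Gamma^+(l)$ is live at that time. Both properties are known before the coin is tossed.

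For $l\in E_1$, let $g_l=Kp_l(y)$ until its designated test. Afterwards, let $g_l$ indicate that this test succeeded, meaning that it cleared $l$. With $W=\Gamma^+(E_1)$, define
$$\Phi=\mu^y(\mathcal F_W)\prod_{l\in E_1}g_l\prod_{\text{watched tests so far}}e^{Kr}\,\mathbf 1\{\text{the test failed}\},$$
where $r$ is the value of $p_l(y)$ used in that test.

The process $\Phi$ is a nonnegative supermartingale. A revealed variable affects at most one of $\mu^y(\mathcal F_W)$ and the quantities $p_l(y)$, $l\in E_1$, and it preserves that quantity's conditional mean. For a test, there are three relevant cases.

- If it is only designated, it replaces $Kr$ by a variable of mean $1-e^{-Kr}\le Kr$.
- If it is only watched, it contributes a factor of mean one.
- If it is both, it makes $\Phi$ zero.

The run has bounded length, so
$$\mathbb E_\mu\Phi_{\rm end}\le\mu(\mathcal F_W)(Kp)^{|E_1|}.\tag{7}$$

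Now suppose that $X\in\mathcal F$ and the fixed tree occurs. At the end of the run, $\mu^y(\mathcal F_W)=1$ and every $g_l=1$. Every watched test failed, since a success would have killed some $j\in E_2$ before its overload.

Consider the moment when $j\in E_2$ is selected. No live constraint is marked. Hence each live $l\in\Gamma^+(j)$ either has no revealed variable or was last tested with its current value $p_l(y)$. Constraints of the first kind contribute at most $pD\le1/40$ to the load.

The last tests of the remaining constraints therefore have values $r$ summing to at least $1/40$. They were watched, because $j$ was live. These constraints die when $j$ is cleared, so different members of $E_2$ use different tests. It follows that
$$\Phi_{\rm end}\ge e^{K|E_2|/40}=D^{7|E_2|}.$$

The experiment under $\nu$ is the experiment under $\mu$ conditioned on $X\in\mathcal F$. Apply Markov's inequality to (7) and divide by $\mu(\mathcal F)$. By (3), $\mu(\mathcal F_W)/\mu(\mathcal F)\le e^{2pD|E_1|}\le2^{|E_1|}$. This proves (6).

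Summing (6) over shapes, types, and labels gives at most
$$4^h\big(2KpD^2+D^{-4}\big)^h\le4^h(0.056+0.0625)^h\le2^{-h}.\qquad\square$$

### C.2 The certificate outside the current episode

The next lemma bounds an exponential by a sum over independent sets, whose expectation Lemma A.2 controls. For a set $J$ of constraints, put
$$I_y(J)=\sum_{\substack{S\subseteq J\\ S\text{ independent}}}\ \prod_{l\in S}20\,p_l(y).$$

**Lemma C.2 (Exponentials of small loads).** *If $\sum_{l\in\Gamma^+(j)\cap J}p_l(y)\le1/20$ for every $j\in J$, then $\exp\big(4\sum_{l\in J}p_l(y)\big)\le I_y(J)$.*

*Proof.* Write $w_l=20p_l(y)\in[0,1]$. For $J'\subset J$ and $j\in J\setminus J'$,
$$I_y(J'\cup\{j\})=I_y(J')+w_jI_y(J'\setminus\Gamma^+(j)).$$
Moreover,
$$I_y(J')\le I_y(J'\setminus\Gamma^+(j))\prod_{l\in J'\cap\Gamma^+(j)}(1+w_l)\le e\,I_y(J'\setminus\Gamma^+(j)).$$
Adding $j$ therefore multiplies $I_y$ by at least $1+w_j/e\ge e^{w_j/5}=e^{4p_j(y)}$. Start from $I_y(\varnothing)=1$. □

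For $t\ge1$, let $W_t$ be the union of $M(s)$ over the sources of the episode that revealed the $t$th variable. Put $W_0=\varnothing$. Using the exploration tree at $v$, define
$$G(v,y)=e^{R/5}\sum_{T\in\mathcal T}\Big(\prod_{j\in T}2p_j(y)\Big)\,I_y\big(N_2(T)\setminus\Gamma^+(T)\big).$$

**Lemma C.3 (Splitting the certificate).** *In the ideal run, for every $t$ and $v$,*
$$B_R(v,\mu^{Y_t})\le\zeta_{W_t}(\mu^{Y_t})^2\,G(v,Y_t),\qquad\mathbb E_\nu G(v,Y_t)\le2^{-R}.$$

*Proof.* Put $y=Y_t$, and let $\mathcal C$ be the set of live constraints outside $W_t$. Their violation probabilities have not changed since the episode began. Any constraint $j$ that is live now was live then, so
$$\sum_{l\in\Gamma^+(j)\cap\mathcal C}p_l(y)\le1/20\qquad\text{for every live }j.\tag{8}$$
Dead constraints are satisfied, because $X\in\mathcal F$. Thus, under $\mu^y$, the event $\mathcal F_{W_t}$ is the event that $\mathcal C$ is satisfied. Lemma A.1 applied to $\mathcal C$ gives
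$$\zeta_{N_2(T)}(\mu^y)\le\zeta_{W_t\cup N_2(T)}(\mu^y)\le\zeta_{W_t}(\mu^y)\exp\Big(2\sum_{l\in\mathcal C\cap N_2(T)}p_l(y)\Big).$$

Square this inequality. Only sets $T$ consisting of live constraints contribute to $B_R$. For such a set, (8) bounds the contribution of $\Gamma^+(T)$ to the squared exponential by $e^{R/5}$. Lemma C.2, followed by enlarging the set, bounds the remaining contribution by $I_y(N_2(T)\setminus\Gamma^+(T))$. This proves the first claim.

In each term of $G$, the set $T\cup S$ is independent. Lemma A.2 and (4) give
$$\mathbb E_\nu G(v,Y_t)\le e^{R/5}(eD^2)^R(4p)^R(1+40p)^{2D^2R}\le\big(4e^{6/5+80pD^2}pD^2\big)^R.$$
By (2), $pD^2\le1.5\cdot10^{-4}$, so this is at most $2^{-R}$. □

### C.3 Proof of the sampling theorem

*Proof of Theorem 4.1.* Let $\mathcal E$ be the event that every episode clears fewer than $h$ constraints. By Lemma C.1, it fails with probability at most $n2^{-h}$.

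There are at most $n(8D^3)^i$ episode trees with $i$ cleared constraints. On $\mathcal E$, each $W_t$ therefore belongs to a fixed family $\mathcal W$ of at most $n(8D^3)^h$ sets, each of size at most $D^2h$. Put
$$\Lambda_t=\sum_{W\in\mathcal W}\zeta_W(\mu^{Y_t}).$$
Lemma A.2 with $S=\varnothing$ gives $\mathbb E_\nu\Lambda_t\le n(8D^3)^he^{2pD^2h}\le n(16D^3)^h$.

On $\mathcal E$, Proposition 3.1 and Lemma C.3 show that
$$\mathrm{err}_t(v)\le\min\{1,\Lambda_t^2G(v,Y_t)\}\le\Lambda_t^{2/3}G(v,Y_t)^{1/3}.$$
By Hölder's inequality,
$$\mathbb E_\nu[\mathbf 1_{\mathcal E}\,\mathrm{err}_t(v)]\le\big(n^2(16D^3)^{2h}\,2^{-R}\big)^{1/3}\le2^{-h}.$$
The last step uses $n^2\le2^h$ and $R\ge h(12+6\log_2D)$.

Summing over $v$ and adding the probability that $\mathcal E$ fails gives $\mathbb E_\nu\,\mathrm{err}_t(v_t)\le2n2^{-h}$. By Lemma B.1, the output error is at most $2n^22^{-h}\le\varepsilon$. The running time follows from Appendix B.1. □

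## D Further related work

**Sampling variable by variable.** Earlier local lemma samplers restrict which variables may be fixed. Moitra (2019) uses a marked subset. Jain et al. (2021) and He et al. (2022) freeze the variables of endangered constraints, following Beck (1991). For general predicates, He et al. require $kq^2pD^5\lesssim1$. Theorem 3.2 places no restriction on the revealed set. Our guard reverses the freezing rule by revealing endangered regions first.

**Expansions and convex programs.** The use of 2-trees goes back to Alon (1991), and our exploration rule is that of Liu et al. (2026). Inclusion–exclusion on pairs of assignments, with the test that at least one violates a constraint, appears in the flow construction of Achlioptas (2026). Recovering marginals from a linear program on an exploration tree is due to Moitra (2019), with a constraint-wise version by Wang & Yin (2024). Our program uses a quadratic objective in place of worst-case bounds on its unknowns, which lets it handle conditioned instances. The square root in Theorem 3.2 is in the spirit of the Bhattacharyya bounds used for decoding thresholds (Dennis et al., 2002).

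**Diffusion on random instances.** Bhatt et al. (2026) study local denoisers and variable orders for random constraint systems. Huang et al. (2026) relate the success of masked diffusion on sparse random graphs to non-reconstruction on a partially pinned tree. Our results apply to every instance meeting the stated inequalities, including instances with short cycles and large overlaps.
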